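# Regrading a Leaderboard with Logarithmically Many Expert Labels: Minimax Evaluation under Order-Preserving Evaluator Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When an expert replaces a benchmark's judge, variance-reduction methods lower the cost of scoring each model but still buy labels for every model. We determine the cost of regrading all $K$ models when the evaluators agree about order within a task but may disagree about scores. On each task, the judge arranges the $K$ responses into at most $\omega$ ordered lists. The expert's scores lie in $[0,1]$ and are nondecreasing along each list, up to mean-zero noise of variance at most $\sigma^2$. The relation between the two scales may change arbitrarily between tasks. For $\varepsilon$ below a universal constant, the minimax expected number of expert labels needed to estimate every model's mean within $\varepsilon$, with probability $0.9$, is
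$$\Theta\Big(\frac{\log K}{\varepsilon^2}\Big\{\omega+\sigma^2\min\Big(K,\frac{\omega}{\varepsilon}\Big)\Big\}\Big).$$
Judge calls are not counted. Selecting an $\varepsilon$-best model has the same cost when $K\ge C(\omega/\varepsilon)^2$ for a universal $C$. With one list and no noise, a constant expected number of labels per task serves the whole leaderboard. Even in that case, any design fixed before expert labels are seen needs $\Omega(K/\varepsilon^2)$ labels. Our procedure, Order-Adaptive Regrading (OAR), attains the minimax rate and gives simultaneous finite-sample confidence intervals.

## 1 Introduction

*From Benchmark to Deployment* (Anonymous, 2027) asks how a small budget of deployment evaluations can support model selection when the evaluator differs from the benchmark's. Its estimator, CAFE, is semiparametrically efficient for one model's mean when target tasks are labelled at random. The gain is a constant factor, and the expert grades every model on every selected task. Under evaluator shift, its experiments show better means but little change in ranking recovery. Adaptive selection is left for future work.

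That paper also points to a cause of disagreement. Rubrics use gradable words such as "excessive," and evaluators draw the line in different places. Two such evaluators can produce different means and different leaderboards while ordering the responses to each task identically. An expert's verdict on one response then carries information about other models' responses.

Using this information is difficult because every task has its own ordering and its own cutoff. For noiseless pass/fail labels, bisection on each task costs $O(\varepsilon^{-2}\log^2K)$ labels in total. With noisy labels, a single response lying just above the cutoff is hard to distinguish from one just below it. A model could be in that position on every task.

We first determine the minimax label cost, up to universal constants, for every $K$, every number of ordered lists, and every noise level. We then show that adaptive labelling reduces the dependence on $K$ from linear to logarithmic. Finally, we give a procedure that attains the optimum. It grades a few responses on each task and shifts its attention toward the models whose intervals remain wide.

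## 2 Deployment Settings

There are $K\ge2$ models, and tasks are drawn independently from a law $P$. A task may be a prompt or a prompt paired with one rubric criterion.

For each task we observe a record $Y$ at no cost. It contains the task representation $X$, the *benchmark evaluator's* scores, and a partition of the models into at most $\omega$ ordered lists, called *chains*. The *target evaluator's* scores are $\widetilde Y\in[0,1]^K$. Reading one coordinate costs one label, and reading it again returns the same value. The estimands are $\mu_k=\mathbb E\widetilde Y_k$.

**Assumption 1 (Conditional order invariance).** We can write $\widetilde Y_k=g_k+e_k$, where the random vector $g\in[0,1]^K$ is nondecreasing along each chain, $\mathbb E[e_k\mid Y]=0$, and $\mathbb E[e_k^2\mid Y]\le\sigma^2$.

The errors may be dependent. With $\sigma=1/2$, the assumption says exactly that $\mathbb E[\widetilde Y_k\mid Y]$ is nondecreasing along each chain. With $\sigma=0$, the expert's scores are themselves sorted.

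The chains encode only the comparisons one trusts. Sorting all responses by judge score gives $\omega=1$. If the judge may favor some developers, one can use a chain for each developer. Any trusted partial order with at most $\omega$ mutually incomparable responses yields at most $\omega$ chains (Dilworth, 1950). Taking $\omega=K$ imposes no relation between the evaluators.

A *procedure* may inspect any number of tasks, request labels adaptively, revisit tasks, and randomize. It must stop almost surely. Let $T_{\rm est}$ be the least worst-case expected number of labels among procedures that achieve
$$\Pr\big(\max_k|\widehat\mu_k-\mu_k|\le\varepsilon\big)\ge0.9$$
under every law satisfying Assumption 1. Define $T_{\rm sel}$ in the same way for the requirement $\mu_{\widehat k}\ge\max_k\mu_k-\varepsilon$. The parameters $\omega$ and $\sigma$ are known. Throughout, $c$ and $C$ denote positive universal constants.

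## 3 Related Work

**Evaluation with imperfect judges.** Prediction-powered methods use a judge to reduce variance while remaining valid when it is poor (Angelopoulos et al., 2023; Chen et al., 2026). Recent versions share predictions across models (Fisch et al., 2026; Tolochinsky et al., 2026) or collect human feedback adaptively (Sargent et al., 2026). Validity for arbitrary judges corresponds to $\omega=K$, where the worst-case cost cannot be sublinear in $K$. Monotone calibration methods learn one map from many tasks (van der Laan and van der Laan, 2026). Regression with ordinal information uses one ordering of the sample (Xu et al., 2018). Here each task has its own ordering and map, and no map needs to be learned accurately.

**Bandits and multilevel sampling.** Exponential weighting of policies gives logarithmic dependence on their number in contextual bandits (Auer et al., 2002; Dudík et al., 2011). The closest rate is that of Krishnamurthy et al. (2020), which corresponds to $\varepsilon^{-3}\log K$ for selecting a policy with Lipschitz rewards. Foster et al. (2022) bound regret for general adversarial reward classes through their convex hulls. These methods observe one reward per context. We estimate every mean and allow jumps. Theorem 2(ii) shows that one label per task cannot attain our low-noise rate.

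Our within-task sampler uses randomized multilevel debiasing (Rhee and Glynn, 2015) and the idea of refining a monotone function where it rises (Novak, 1992). The confidence bounds use the second-order inequality of Cesa-Bianchi et al. (2007). Lemma 3 is a version of the lower bound for reading noisy bits (Feige et al., 1994). The term $\omega\log K$ parallels the bounds for bandits with expert advice (Ito, 2024).

## 4 Deployment under Evaluator Shift

Set $\varepsilon_0=1/6400$ and
$$H=\omega+\sigma^2\min(K,\omega/\varepsilon).$$

**Theorem 1 (Minimax label cost).** *Let $K\ge2$, $1\le\omega\le K$, $0\le\sigma\le1/2$, and $0<\varepsilon\le\varepsilon_0$. Over the laws satisfying Assumption 1,*
$$c\,\frac{H\log K}{\varepsilon^2}\le T_{\rm est}\le C\,\frac{H\log K}{\varepsilon^2}.$$
*The upper bound also holds for $T_{\rm sel}$. The lower bound holds for $T_{\rm sel}$ when $K\ge C(\omega/\varepsilon)^2$. Both lower bounds hold even if the law of $Y$ is known.*

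**Remark 1.** Three cases illustrate the formula.

| Relation between evaluators | Order of $T_{\rm est}$ |
|---|---|
| Scores have the same order ($\omega=1$, $\sigma=0$) | $\varepsilon^{-2}\log K$ |
| Conditional means have the same order ($\omega=1$, $\sigma=1/2$) | $\varepsilon^{-2}\min(K,1/\varepsilon)\log K$ |
| No relation ($\omega=K$) | $\varepsilon^{-2}K\log K$ |

The first row is the Hoeffding bound one would obtain if a single label graded all $K$ responses. That order persists for $\sigma^2\le\varepsilon$. In every case, the estimates correctly rank all pairs of models whose means differ by more than $2\varepsilon$.

**Theorem 2 (Limits of simpler designs).** *Let $K\ge2$, $\omega=1$, $\sigma=0$, and $0<\varepsilon\le\varepsilon_0$.*

*(i) A procedure whose label requests depend only on the records $Y$ and its own randomness needs at least $K/(30\varepsilon^2)$ expected labels in the worst case, for either estimation or selection.*

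*(ii) An adaptive procedure that requests at most one label per task needs at least $c\,\varepsilon^{-2}\min(K,1/\varepsilon)\log K$ expected labels in the worst case for estimation.*

**Remark 2.** Part (i) covers the random labelling used by CAFE and any sampling rule based only on embeddings and judge scores. Additional benchmark scores cannot overcome either theorem's lower bounds, because the law of $Y$ is fixed in each construction.

## 5 OAR: Order-Adaptive Regrading

### 5.1 Grading One Task

**A sampler for a noisy monotone sequence.** Let $M=2^J\ge2$ and $Z_0,\ldots,Z_M\in[0,1]$. A *node* of depth $j\in\{0,\ldots,J-1\}$ is a dyadic subinterval $I=[a,b]$ of $[0,M]$ of length $M2^{-j}$. Define
$$d_I=Z_{(a+b)/2}-\tfrac12(Z_a+Z_b).$$
Let $\varphi_I$ be the piecewise linear hat function supported on $I$ with height one at its midpoint. If $\ell$ interpolates linearly between $Z_0$ and $Z_M$, then $Z_i=\ell(i)+\sum_Id_I\varphi_I(i)$.

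Put $\rho=\max(\sigma,M^{-1/2})$, and define
$$m_I=\min_{\text{nodes }[a',b']\supseteq I}|Z_{b'}-Z_{a'}|,\qquad p_I=\min\big\{1,\ \rho\sqrt M\,2^{-j/2}\max(\rho,m_I)\big\}.$$
Draw an independent uniform variable $V$ on $(0,1)$ and read $Z_0,Z_M$. Descend the tree, reading the midpoint of $I$ exactly when $V\le p_I$. This is feasible because $p_I$ is nonincreasing down the tree and depends only on values already read. Return
$$F_i=\ell(i)+\sum_I\frac{\mathbb I(V\le p_I)}{p_I}\,d_I\varphi_I(i).$$

**Lemma 1.** *For any $Z$, we have $\mathbb E[F_i\mid Z]=Z_i$ and $|F_i|\le3M$. Suppose also that $Z_i=g_i+e_i$, with $0\le g_0\le\cdots\le g_M\le1$ and $\mathbb Ee_i^2\le\sigma^2$. Then the expected number of reads is at most $13\max(1,\sigma^2M)$, and*
$$\frac1M\sum_{i=0}^M\mathbb EF_i^2\le1200.$$

**From sequences to models.** Let $w$ be a positive probability vector on the models. Consider a chain with $K'$ members and total weight $W$. Let $M$ be the least power of two that is at least $\min(2K',4/\varepsilon)$, and put
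$$v_k=\tfrac12\big(w_k/W+1/K'\big).$$
Divide $[0,1]$ into consecutive intervals of lengths $v_k$, in chain order. They are closed on the left and open on the right, except that the last is closed. Let $k(i)$ be the model whose interval contains $i/M$. Run the sampler on $Z_i=\widetilde Y_{k(i)}$.

- If model $k$ owns grid points, set both $L_k$ and $U_k$ to the average of their $F_i$.
- Otherwise its interval lies between some $i/M$ and $(i+1)/M$. Set $L_k=F_i$ and $U_k=F_{i+1}$.

Do this for every chain.

**Lemma 2.** *Under Assumption 1, for every fixed $w$ and $\varepsilon\le1$, we have $|L_k|,|U_k|\le24/\varepsilon$ and $\mathbb EL_k\le\mu_k\le\mathbb EU_k$. Moreover,*
$$\sum_kw_k\mathbb E(U_k-L_k)\le\varepsilon/2,\qquad \sum_kw_k\mathbb E(U_k^2+L_k^2)\le C_1:=14400.$$
*The expected number of labels is at most $104H$.*

### 5.2 Reweighting the Models

Lemma 2 controls only a weighted average over models. OAR obtains a guarantee for every model by increasing the weights of models whose intervals are wide.

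**Algorithm 1: OAR**

**Input:** $\varepsilon,\delta\in(0,1)$ and $\sigma$.

1. Set $\eta=\varepsilon/(10C_1)$, $n=\lceil3\log(3K/\delta)/(\eta\varepsilon)\rceil$, and $\lambda=\log(3K/\delta)/(\eta n)$.
2. For $t=1,\ldots,n$:
   - Set $w_{tk}\propto\exp(\eta\sum_{u<t}D_{uk})$.
   - Draw a new task and compute $(L_{tk},U_{tk})_k$ as in Section 5.1, using $w_t$.
   - Set $D_{tk}=U_{tk}-L_{tk}+\eta(U_{tk}^2+L_{tk}^2)$.
3. Return the intervals
$$\mathcal C_k=\Big[\frac1n\sum_t(L_{tk}-\eta L_{tk}^2)-\lambda,\ \ \frac1n\sum_t(U_{tk}+\eta U_{tk}^2)+\lambda\Big]$$
and their midpoints $\widehat\mu_k$.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, every $\mathcal C_k$ contains $\mu_k$ and has length at most $2\varepsilon$. OAR uses $O(\varepsilon^{-2}\log(3K/\delta))$ tasks and at most $104H$ expected labels per task. Coverage holds even if the supplied $\sigma$ is too small.*

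**Remark 3.** If $\mathbb E[e_k\mid Y]=0$ is weakened to $|\mathbb E[e_k\mid Y]|\le\nu$, then $\max_k|\widehat\mu_k-\mu_k|\le\varepsilon+3\nu$ with probability at least $1-\delta$.

### 5.3 Reusing a Benchmark under Task Shift

Applied directly to target tasks, OAR needs no overlap or transportability condition. It can also regrade stored benchmark responses.

**Corollary 1.** *Suppose the source law $P_{\mathcal S}$ satisfies Assumption 1, the covariate density ratio $q=p_{\mathcal T}/p_{\mathcal S}$ is known and at most $B$, and $\mathbb E_{\mathcal S}[\widetilde Y_k\mid X]=\mathbb E_{\mathcal T}[\widetilde Y_k\mid X]$ for every $k$. Run OAR on independent source tasks, accepting each with probability $q(X)/B$. Then Theorem 3 holds for $\mu_k=\mathbb E_{\mathcal T}\widetilde Y_k$, using $Bn$ source tasks in expectation.*

Acceptance depends only on $Y$, so it preserves Assumption 1. Accepted tasks have mean $\mathbb E_{\mathcal S}[q(X)\widetilde Y_k]=\mu_k$, which proves the corollary. Here mean invariance concerns the target evaluator's scores, whereas CAFE assumes it for the benchmark evaluator's.

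## 6 Discussion

Under conditional order invariance, the number of models enters the optimal expert budget only through $\log K$ once $K\ge\omega/\varepsilon$. The budget is then governed by how many chains are needed and how noisy the expert is along them. Designs that do not react to expert labels cannot attain this rate.

The assumption is substantive, and we have not tested it on HealthBench. The benchmark evaluator must still score all $K$ responses on each task used. At constant noise, the saving begins only when $K$ exceeds $\omega/\varepsilon$. Our constants are large and unoptimized, so the results establish rates and do not predict savings on a five-model study. We have not determined the exact order of $T_{\rm sel}$ for $K<C(\omega/\varepsilon)^2$.

## References

- Angelopoulos, Bates, Fannjiang, Jordan, and Zrnic. Prediction-powered inference. *Science*, 2023.
- Anonymous. From benchmark to deployment: Efficient evaluation of LLMs for health under task and evaluator shift. ICLR submission, 2027.
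- Auer, Cesa-Bianchi, Freund, and Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Cesa-Bianchi, Mansour, and Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Chen, Lu, Li, Guo, and Li. Efficient inference for noisy LLM-as-a-judge evaluation. arXiv:2601.05420, 2026.
- Dilworth. A decomposition theorem for partially ordered sets. *Ann. Math.*, 1950.
- Dudík et al. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- Feige, Raghavan, Peleg, and Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- Fisch et al. CollabEval: Statistically efficient collaborative model evaluation via matrix completion. arXiv:2607.05046, 2026.
- Foster, Rakhlin, Sekhari, and Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.
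- Krishnamurthy, Langford, Slivkins, and Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*, 2020.
- Novak. Quadrature formulas for monotone functions. *Proc. AMS*, 1992.
- Rhee and Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- Sargent, Sun, Zhang, and Liu. Prediction-powered LLM ranking with adaptively collected human feedback. arXiv:2611.13186, 2026.
- Tolochinsky, Tenzer, and Romano. Valid best-model identification for LLM evaluation via low-rank factorization. arXiv:2605.10405, 2026.
- van der Laan and van der Laan. Calibeating prediction-powered inference. arXiv:2604.21260, 2026.
- Xu, Muthakana, Balakrishnan, Singh, and Dubrawski. Nonparametric regression with comparisons: Escaping the curse of dimensionality with ordinal information. *ICML*, 2018.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

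Unbiasedness follows by integrating over $V$. Since $\rho^2M\ge1$, we have $1/p_I\le\sqrt M\,2^{j/2}$. Also $|d_I|\le1$, and at most one hat of each depth is nonzero at $i$. Hence
$$|F_i|\le1+\sqrt M\sum_{j<J}2^{j/2}\le3M.$$

**Cost.** Write $\Delta_I=g_b-g_a$ for $I=[a,b]$. These increments sum to at most one at each depth, and $\mathbb Em_I\le\mathbb E\Delta_I+2\rho$. The expected number of reads is therefore
$$2+\sum_I\mathbb Ep_I\le2+\rho\sqrt M\sum_{j<J}2^{-j/2}(1+3\rho2^j)\le13\rho^2M.$$

**Second moment.** We first show that
$$\mathbb E\sum_{I\text{ of depth }j}\frac{d_I^2}{\max(\rho,m_I)}\le1+24\rho2^j.\tag{1}$$
Let $\widetilde e_I=e_{(a+b)/2}-(e_a+e_b)/2$. Monotonicity gives $d_I^2\le\Delta_I^2/2+2\widetilde e_I^{\,2}$. Since $\mathbb E\widetilde e_I^{\,2}\le4\rho^2$, the noise terms contribute at most $8\rho2^j$ to (1).

Consider $\sum_I\Delta_I^2/\max(\rho,m_I)$. Nodes with $m_I\ge\Delta_I/2$ contribute at most $\sum_I2\Delta_I\le2$. Every other node lies in a node $A=[a',b']$ with
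$$|Z_{b'}-Z_{a'}|<\Delta_I/2\le\Delta_A/2.$$
This forces $|e_{b'}-e_{a'}|>\Delta_A/2$. Assign each such $I$ to one such $A$. The nodes assigned to $A$ satisfy
$$\sum_I\Delta_I^2\le\Delta_A^2\,\mathbb I\big(|e_{b'}-e_{a'}|>\Delta_A/2\big)\le4(e_{b'}-e_{a'})^2.$$
The right side has expectation at most $16\rho^2$, and there are fewer than $2^{j+1}$ possible nodes $A$. These nodes thus contribute at most $32\rho2^j$ in expectation. Combining the terms proves (1).

Let $\|x\|^2=M^{-1}\sum_i\mathbb Ex_i^2$, and write $F-Z=\sum_jR_j$, where
$$R_j=\sum_{I\text{ of depth }j}\{\mathbb I(V\le p_I)/p_I-1\}\,d_I\varphi_I.$$
Hats of one depth are nonzero on disjoint sets, and $\sum_i\varphi_I(i)^2\le M2^{-j}$. The factor $1/p_I-1$ vanishes when $p_I=1$. By (1),
$$\|R_j\|^2\le2^{-j}\,\mathbb E\sum_Id_I^2(1/p_I-1)\le\frac{2^{-j/2}(1+24\rho2^j)}{\rho\sqrt M}\le2^{-j/2}+24\cdot2^{(j-J)/2}.$$
Minkowski's inequality now gives
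$$\|F\|\le\sqrt{3/2}+\sum_{j<J}\big(2^{-j/4}+\sqrt{24}\,2^{(j-J)/4}\big)<34.\qquad\square$$

### A.2 Proof of Lemma 2

Condition on $Y$ and fix a chain. The grid is then fixed, so Lemma 1 applies. Since $M\le\min(4K',8/\varepsilon)$, we obtain $|L_k|,|U_k|\le24/\varepsilon$. Summing the costs over chains gives at most
$$13\{\omega+\sigma^2\min(4K,8\omega/\varepsilon)\}\le104H.$$

The means $\bar g_k=\mathbb E[\widetilde Y_k\mid Y]$ are nondecreasing along the chain, and $\mathbb E[F_i\mid Y]=\bar g_{k(i)}$. Thus $\mathbb E[L_k\mid Y]\le\bar g_k\le\mathbb E[U_k\mid Y]$.

If $M\ge2K'$, every model owns a grid point, so $U_k=L_k$. Otherwise $M\ge4/\varepsilon$. Models lying strictly between two adjacent grid points have total $v$-weight at most $1/M$. Hence
$$\sum_kv_k\mathbb E[U_k-L_k\mid Y]\le\frac1M\sum_{i<M}\big(\bar g_{k(i+1)}-\bar g_{k(i)}\big)\le\frac\varepsilon4.$$

A model owning $N_k\ge1$ grid points has $N_k\ge\max(1,\lfloor Mv_k\rfloor)\ge Mv_k/2$. By Jensen's inequality, these models contribute at most $(2/M)\sum_iF_i^2$ to $\sum_kv_kU_k^2$. The remaining models contribute at most $(1/M)\sum_iF_i^2$. The same bounds hold for $L$, so
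$$\sum_kv_k\mathbb E[U_k^2+L_k^2\mid Y]\le7200.$$
Finally, use $w_k\le2Wv_k$, sum over chains, and average over $Y$. $\square$

### A.3 Proof of Theorem 3 and Remark 3

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Lemma 2 applies conditionally, and $\eta|U_{tk}|,\eta|L_{tk}|\le1/4$.

**Coverage.** The inequality $e^{x-x^2}\le1+x$ holds for $x\ge-1/2$. It gives
$$\mathbb E_te^{-\eta U_{tk}-\eta^2U_{tk}^2}\le e^{-\eta\mu_k},\qquad \mathbb E_te^{\eta L_{tk}-\eta^2L_{tk}^2}\le e^{\eta\mu_k}.$$
Iterating and applying Markov's inequality shows that each of the $2K$ endpoints fails with probability at most $\delta/(3K)$. This step uses only boundedness and the ordering of conditional means, so it holds for any supplied $\sigma$.

**Length.** Put $\Phi_t=\sum_k\exp(\eta\sum_{u\le t}D_{uk})$, so that $\Phi_0=K$. We have $|D_{tk}|\le\frac54(|U_{tk}|+|L_{tk}|)$. Consequently, $\eta D_{tk}\le1$ and $D_{tk}^2\le4(U_{tk}^2+L_{tk}^2)$. Since $e^x\le1+x+x^2$ for $x\le1$,
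$$\mathbb E_t\frac{\Phi_t}{\Phi_{t-1}}\le1+\eta\sum_kw_{tk}\mathbb E_t\big[U_{tk}-L_{tk}+5\eta(U_{tk}^2+L_{tk}^2)\big]\le1+\eta\varepsilon.$$
Thus $\Phi_n\le(3K/\delta)e^{n\eta\varepsilon}$ with probability at least $1-\delta/3$. On this event, $n^{-1}\sum_tD_{tk}\le\varepsilon+\lambda$ for every $k$. Each interval then has length at most $\varepsilon+3\lambda\le2\varepsilon$. The label bound follows from Lemma 2.

**Remark 3.** Repeat Appendix A.2 with $\bar g_k=\mathbb E[g_k\mid Y]$. Lemma 1 is unchanged. We obtain $\mathbb EL_k-2\nu\le\mu_k\le\mathbb EU_k+2\nu$, and the weighted gap bound increases by $2\nu$. Hence $\mu_k$ lies within $2\nu$ of the endpoints' range, and the interval length is at most $2\varepsilon+2\nu$. The midpoint error is at most $\varepsilon+3\nu$. $\square$

The upper bounds in Theorem 1 follow with $\delta=0.1$. For selection, run OAR at accuracy $\varepsilon/2$ and choose the largest midpoint.

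## B Proofs of the Lower Bounds

### B.1 A Coin Experiment

Fix $0<\tau\le1/2$ and an unknown array $\xi\in\{-1,1\}^{r\times s}$. A flip of cell $(z,j)$ returns an independent sign with mean $\tau\xi_{zj}$. Changing $\xi_{zj}$ changes the log-likelihood of one flip by at most $3\tau$. The corresponding Kullback–Leibler divergence is at most $3\tau^2$.

Assign each model a known word $x_k\in\{0,\ldots,s\}^r$, put $\xi_{z0}=0$, and define
$$S_k=\frac1r\sum_z\xi_{z,x_k(z)}.$$
We use the chain rule for adaptive sampling and the data-processing bound
$$\mathrm{KL}(P\|Q)\ge P(A)\log\{1/Q(A)\}-\log2.\tag{2}$$

**Lemma 3.** *If $1\le s\le K-1$, there are words for which estimating all $S_k$ within $1/20$, with probability $0.9$ for every $\xi$, requires $cs\tau^{-2}\log K$ expected flips for some $\xi$.*

*Proof.* Take $r=\lfloor\log K/\log(s+1)\rfloor$ and use all words in $\{0,\ldots,s\}^r$, repeating words if necessary. Let $\widehat\xi$ be an array whose scores are within $1/20$ of the estimates, if one exists.

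On success, the scores of $\widehat\xi$ and $\xi$ differ by at most $1/10$. Suppose the arrays differ in $u$ rows. At least $u/2$ rows contain discrepancies of a common sign. The word selecting those cells, and zero elsewhere, has score difference at least $u/r$. Hence $u\le r/10$.

Draw $\xi$, a row $z$, and a column $j$ independently and uniformly. Let $P$ be their joint law with a transcript generated from $\xi$. The event $A$ that row $z$ of $\widehat\xi$ equals row $z$ of $\xi$ has probability $p\ge0.81$.

Define $Q$ in the same way, but generate the transcript after reversing $\xi_{zj}$. Under $Q$, the generating array is uniform and independent of $(z,j)$. Event $A$ requires an error in row $z$ at exactly column $j$, so $Q(A)\le(1-p)/s$.

If $T$ is the expected number of flips under $P$, the chain rule and (2) give
$$\frac{3\tau^2T}{rs}\ge\mathrm{KL}(P\|Q)\ge0.81\log\frac{s}{0.19}-\log2\ge0.8\log(s+1).$$
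Since $r\log(s+1)\ge\frac12\log K$, the claim follows. $\square$

**Lemma 4.** *If $s\ge4$ and $K\ge Cs^2$, there are words without zeros for which finding $\widehat k$ with $S_{\widehat k}>\max_kS_k-1/2$, with probability $0.9$ for every $\xi$, requires $cs\tau^{-2}\log K$ expected flips for some $\xi$.*

*Proof.* Put $r=\lceil64\log K\rceil$ and $\beta=10^{-3}$. Choose $\gamma>0$ with $(e\gamma/\beta)^\beta=e^{-1}$. Under $P_0$, let all signs be independent and uniform. Under $P_k$, force the cells of word $k$ to be $+1$.

*Choice of words.* Draw the $K$ words independently and uniformly from $\{1,\ldots,s\}^r$. Averaging over words under $P_k$, each $S_l$ with $l\ne k$ is the mean of $r$ independent signs with expectation $1/s\le1/4$. Hoeffding's inequality bounds the probability that $S_l>1/2$ by $e^{-r/32}\le K^{-2}$.

Now fix a set $E$ of at most $\gamma rs$ cells. By the Chernoff bound, a random word has at least $\beta r$ cells in $E$ with probability at most $(e\gamma/\beta)^{\beta r}=e^{-r}$. The probability that $2s$ words do so is at most $K^{2s}e^{-2sr}\le e^{-rs}$. There are at most $2^{rs}$ sets $E$.

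For $C$ large, Markov's inequality and a union bound therefore give fixed words with both of these properties:

- (a) $K^{-1}\sum_kP_k(\max_{l\ne k}S_l>1/2)\le0.01$.
- (b) For every set of at most $\gamma rs$ cells, fewer than $2s$ words have at least $\beta r$ cells in it.

*Change of measure.* Suppose a successful procedure uses at most $T$ expected flips for every $\xi$. Truncate it at $10T$ flips. Markov's inequality and (a) give $K^{-1}\sum_kP_k(\widehat k=k)\ge0.79$.

Put $a=10^{-7}$ and $n_0=a/\tau^2$. Call a cell *heavy* once it has been flipped at least $n_0$ times. Suppose, for a contradiction, that $10T\le\gamma rsn_0$. Then at most $\gamma rs$ cells become heavy.

Let $A_k$ be the event that $\widehat k=k$ or word $k$ acquires at least $\beta r$ heavy cells. By (b), at most $2s$ of these events occur on any run. Thus
$$\frac1K\sum_kP_0(A_k)\le\frac{2s}K\le K^{-1/2},\qquad\frac1K\sum_kP_k(A_k)\ge0.79.\tag{3}$$

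For each $k$, stop the transcript as soon as word $k$ has at least $\beta r$ heavy cells. The stopped transcript determines $A_k$. Its likelihood ratio under $P_k$ against $P_0$ is
$$\prod_{z=1}^r\frac{2}{1+e^{-\ell_z}},$$
where $\ell_z$ is the log-likelihood ratio for $+1$ against $-1$ from the observed flips of cell $(z,x_k(z))$.

The logarithm of each factor is at most $\min(\log2,|\ell_z|/2)$. At most $\beta r+1$ of these cells are heavy. For any other cell, $|\ell_z|$ is bounded by the largest absolute partial sum among its first $\lfloor n_0\rfloor$ potential log-likelihood increments. Doob's inequality bounds the expectation of that maximum under $P_k$ by
$$3\tau^2n_0+6\tau\sqrt{n_0}=3a+6\sqrt a.$$
The divergence of each stopped transcript is therefore at most
$$(\beta r+1)\log2+\tfrac r2(3a+6\sqrt a)\le0.13\log K+2.$$
Applying (2) with a uniform index $k$ and using (3), the average divergence is at least $0.39\log K-\log2$. This is a contradiction for $C$ large. Hence $T>\gamma ars/(10\tau^2)$. $\square$

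### B.2 Proof of Theorem 1

We embed the coin experiment in two evaluation problems. In both, the law of $Y$ does not depend on $\xi$, and each requested label can be simulated with at most one new flip. Also,
$$\mu_k=\alpha_k+20\varepsilon S_k,\tag{4}$$
where $\alpha_k$ is known and is the same for all words without zeros. Successful estimation or selection therefore solves the corresponding problem in Lemma 3 or 4.

**The term $\omega$.** Let $s\le4\omega$ and $\tau=160\varepsilon$. Split the columns into four blocks of size at most $\omega$, allowing empty blocks. A task reveals a uniform row $z$ and an independent uniform block.

For each column $j$ in that block, flip cell $(z,j)$. Give the label $(1+\text{flip})/2$ to every model with $x_k(z)=j$, and give all other models zero. Use one chain for each column in the block. Place the other models at the bottom of the first chain, or in a single chain if the block is empty.

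Assumption 1 holds with $e=0$, and (4) holds because $\tau/8=20\varepsilon$. Take $s=\min(\omega,K-1)\ge\omega/2$ in Lemma 3, or $s=4\omega$ in Lemma 4. Either gives $c\omega\varepsilon^{-2}\log K$.

**The noise term.** If $\sigma^2\le\varepsilon$, then $H\le2\omega$ and we are done. Otherwise $\tau=40\varepsilon/\sigma\le1/2$, since $\varepsilon\le\varepsilon_0$.

Put $h=\lfloor1/(80\varepsilon)\rfloor$ and let $s\le\omega h$. Arrange the columns in at most $\omega$ lists of length at most $h$. A column $j$ in position $i$ has baseline $b_j=1/4+i/(2h)$.

A task reveals a uniform row $z$ and an independent fair orientation. In the reverse orientation, reverse every list and replace $b_j$ by $1-b_j$. Flip each cell $(z,j)$ once, and give all models with $x_k(z)=j$ the label
$$b_j+(\sigma/2)\cdot\text{flip}\in[0,1].$$
The chains follow the lists of columns. Models with $x_k(z)=0$ receive zero and go at the bottom of the first chain.

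The conditional means are $b_j+20\varepsilon\xi_{zj}$. They are nondecreasing along each chain because $40\varepsilon\le1/(2h)$. The noise variance is at most $\sigma^2$, so Assumption 1 holds. Averaging the two orientations makes every column's baseline $1/2$, which gives (4).

Take $s=\min(\omega h,K-1)$ in Lemma 3, or $s=\omega h$ in Lemma 4. The resulting bound is
$$c\sigma^2\varepsilon^{-2}\min(K,\omega/\varepsilon)\log K.$$
The larger of the two lower bounds is at least half their sum. $\square$

### B.3 Proof of Theorem 2

**(i)** Fix a model $j$ and a sign. Each task lists the models in increasing or decreasing index order, with equal probability. Models before $j$ receive zero, and models after $j$ receive one. Model $j$ receives an independent Bernoulli label with mean $1/2\pm2\varepsilon$.

The labels are sorted, so Assumption 1 holds with $\omega=1$ and $\sigma=0$. Every other model has mean $1/2$. Successful estimation or selection therefore determines the sign with probability at least $0.9$.

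The law of $Y$ is the same in all these instances. The expected number $n_j$ of requests for model $j$ is thus also the same in all of them. Only those requests distinguish the two signs, so data processing gives
$$48\varepsilon^2n_j\ge\mathrm{KL}\big(\mathrm{Ber}(0.9)\,\|\,\mathrm{Ber}(0.1)\big)>1.7.$$
Summing over $j$ proves the claim.

**(ii)** Use the second construction of Appendix B.2 with $\omega=1$ and $s=\min(h,K-1)$. Replace its labels by
$$\mathbb I(V\le b_j+20\varepsilon\xi_{zj}),$$
where $V$ is a single unobserved uniform variable for the task. These labels are sorted, so $\sigma=0$, and (4) still holds.

One label from a task can be simulated with at most one flip at $\tau=80\varepsilon$. With probability $1/2$, report $(1+\text{flip})/2$. Otherwise report an independent Bernoulli variable with mean $2b_j-1/2$. Lemma 3 gives the stated bound. $\square$
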